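# Residual Thinning

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised kernel thinning (Gong, Choi and Dwivedi, 2024) accelerates Nadaraya-Watson (NW) regression and kernel ridge regression (KRR) by fitting them to an unweighted subset of $\sqrt n$ of the $n$ training points. Except for finite-rank kernels, its error bounds are polynomially worse than those of the full-data estimators. We introduce residual thinning, which selects points by their residuals under a pilot fit and leaves the labels and the estimators unchanged. For NW, a linear-time rule with $m$ points attains squared error $n^{-2\beta/(2\beta+d)}+m^{-2\beta/d}$ on $\beta$-Hölder functions, which no coreset method can improve by more than a logarithmic factor. For KRR with a kernel of metric entropy $\epsilon^{-\alpha}$, $\alpha<2$, we attain the minimax rate $n^{-2/(2+\alpha)}$ with $\sqrt n$ points and $O(n^{3/2})$ training time. This guarantee holds for every covariate distribution and also covers binary labels, for which we show that order $\sqrt n$ points are necessary in the worst case. Under Gaussian noise, the coreset shrinks to the order of the effective dimension for all Matérn and Gaussian kernels on a cube with a density bounded below.

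## 1 Introduction

A coreset lets one run an existing learning algorithm on a small part of the data. We study the strictest version of this idea for non-parametric regression. The coreset must be a subset of the observed pairs $(x_i,y_i)$, without weights, repetitions or altered labels, and the learner must be the ordinary NW or KRR estimator. We ask how small such a subset can be without losing the accuracy of the full sample.

The closest work is that of Gong, Choi and Dwivedi [1]. They apply kernel thinning (KT) [2, 3] with suitable kernels on the pairs $(x,y)$ and keep $\sqrt n$ points. Their mean squared error (MSE) bounds appear in Tab. 1. For infinite-dimensional KRR these do not improve on uniform subsampling, and [1] leaves a sharper rate as an open problem. Carrell et al. [4] have since refined the integration error of thinning, but we know of no better regression rates for this kind of coreset.

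More is known when the rules are relaxed. Nyström methods reach minimax rates with few centers by fitting their coefficients to all the labels [5, 6]. Other methods average labels locally [7, 8], synthesize a new dataset [9], or reweight a subsample using a pilot fit [10]. For density estimation, Turner, Liu and Rigollet [11] determine the minimax rate of coreset-based estimators and show that uniform weights can be polynomially worse than general ones.

Our approach draws on machine teaching, in which a selector knows the target. Ma et al. [12] show that a few well-chosen Gaussian observations convey a mean better than the whole sample does (see also [13]); they treat ridge regression experimentally. Liu et al. [14] steer a gradient learner toward a known target, and Mindermann et al. [15] select points by comparison with a reference model. Unweighted selection has also been studied for worst-case datasets in fixed dimension [16], where the excess loss of least squares under bounded leverage is of order $1/m$ for a budget $m$ [17].

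**Our contributions.** We propose two residual-thinned estimators, RT-NW and RT-KRR, which improve all three main guarantees of [1].

| Setting | MSE in [1], $\sqrt n$ points | Our MSE, at most $\sqrt n$ points | Points we need for the full-data rate |
|---|---|---|---|
| NW, $\beta$-Hölder | $n^{-\frac{\beta}{\beta+d}}\log^2 n$ | $n^{-\frac{2\beta}{2\beta+d}}+n^{-\frac\beta d}$ | $n^{\frac{d}{2\beta+d}}$ |
| KRR, rank $\ell$ | $\ell\, n^{-1}\log n$ | $\ell\, n^{-1}$ | $\ell\log n$ |
| KRR, LogGrowth$(\alpha)$ | $n^{-1/2}\log^{\alpha/2}n$ | $n^{-1}\log^{2\alpha}n$ | $\log^\alpha n$ † |
| KRR, PolyGrowth$(\alpha)$ | $n^{-\frac{2-\alpha}{4}}\log n$ | $n^{-\frac{2}{2+\alpha}}$ | $n^{\frac{\alpha}{2+\alpha}}$ † |

*Table 1: Orders of magnitude under Gaussian noise. Entries marked † use the conditions of Thm. 3(a). The NW row assumes $\nu>d+\beta$ in Assum. 2.*

Training takes $O(n)$ time for RT-NW (Thm. 1). For RT-KRR it takes $O(n^{3/2})$ time, as in [1], or less (Thms. 2 and 3). The sizes in the first and last rows are optimal up to one logarithmic factor, even among methods that may reweight and relabel (Thm. 4). With binary labels, the optimal size for KRR over the PolyGrowth class is exactly of order $\sqrt n$ (Thm. 5).

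## 2 Problem setup

We observe $n$ i.i.d. pairs with $x_i\sim\mathbb P$ on a set $\mathcal X$ and
$$y_i=f^\star(x_i)+v_i,\qquad \mathbb E[v_i\mid x_i]=0,\qquad \mathbb E[v_i^2\mid x_i]\le\sigma^2 .$$
The noise is *Gaussian* if $v_i\sim\mathcal N(0,\sigma^2)$ independently of $x_i$, with $\sigma>0$. This is the model of [1]. The MSE of $\hat f$ is $\|\hat f-f^\star\|_2^2$, where $\|\cdot\|_2$ is the $L^2(\mathbb P)$ norm. A *coreset* $\mathcal S$ is a subset of the observations, and $m$ denotes the budget for $|\mathcal S|$.

**Thinned NW estimator.** For a profile $\kappa$ and a bandwidth $h$, set
$$\hat f(z)=\frac{\sum_{(x,y)\in\mathcal S}\kappa(\|z-x\|/h)\,y}{\sum_{(x,y)\in\mathcal S}\kappa(\|z-x\|/h)},\qquad\text{with } 0/0=0. \tag{1}$$

**Thinned KRR estimator.** For a kernel $\mathbf k$ with reproducing kernel Hilbert space $(\mathcal H,\|\cdot\|_{\mathbf k})$ and a ridge $\mu>0$, set
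$$\hat f_{\mathcal S}=\arg\min_{f\in\mathcal H}\sum_{(x,y)\in\mathcal S}(y-f(x))^2+\mu\|f\|_{\mathbf k}^2. \tag{2}$$
In the normalization of [1], the regularization parameter is $\mu/|\mathcal S|$.

Both estimators predict in $O(m)$ time, where a kernel evaluation has unit cost. We fix a failure probability $\delta\in(0,1)$ throughout. The constants $C,c,n_0,m_0$ may depend on $\delta$ and on the constants in the assumptions, but never on $n$ or $m$.

## 3 Thinning by residuals

### 3.1 From matching averages to correcting errors

KT makes coreset averages close to full-sample averages. An error of order $1/m$ in the average loss then yields an MSE bound of order $1/m$. However, a coreset need not resemble the sample. It only has to produce a good fit. Noise places labels on both sides of the regression function, so a selector holding a pilot estimate can choose the labels that move the fit toward it.

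### 3.2 Residual-thinned Nadaraya-Watson regression (RT-NW)

For NW, the pilot is the mean label in a grid cell. This is related to summarizing a bin by its median [18]. The constants $c_0$ and $u_0$ come from Assums. 1 and 2 below.

> **Algorithm 1 (RT-NW).**
> 1. Set $J=\lfloor\min(m^{1/d},n^{1/(2\beta+d)})\rfloor$ and partition $[0,1]^d$ into $J^d$ cubic cells of side $1/J$.
> 2. Call a cell *heavy* if it contains at least $c_0n/(2(3J)^d)$ observations.
> 3. From each heavy cell, keep one observation whose label is closest to the mean label of that cell.
> 4. Return (1) with $h=2\sqrt d/(u_0J)$.

### 3.3 Residual-thinned kernel ridge regression (RT-KRR)

For KRR, we compute a pilot $g\in\mathcal H$ from the first $\lfloor n/2\rfloor$ observations and make one pass over the remaining $N=\lceil n/2\rceil$. A point is kept when the current fit is far from the pilot there and the label lies on the opposite side of the pilot.

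> **Algorithm 2 (RT-KRR).** Input: pilot $g$, budget $m$, ridge $\mu$, complexity bound $\gamma$, and window $0<a<b$.
> 1. Set $U=\mu\|g\|_{\mathbf k}^2+b^2\gamma$, $\ \tau=U/(am)$ and $\mathcal S=\emptyset$. Draw $I$ uniformly from $\{1,\dots,N\}$.
> 2. For each of the first $I-1$ remaining observations $(x,y)$, compute $e=\hat f_{\mathcal S}(x)-g(x)$ and $r=y-g(x)$. Add $(x,y)$ to $\mathcal S$ if
> $$|e|>\tau,\qquad a\le|r|\le b,\qquad re<0 .$$
> 3. Return $\hat f=\hat f_{\mathcal S}$.

The analysis uses a potential argument of the kind behind the second-order perceptron [19]. A point lying exactly on the pilot would lower the potential by an amount of order $e^2$. A point on the opposite side lowers it by an amount of order $|re|\ge a|e|$, at a total cost controlled by a log-determinant. This first-order gain is what squares the rate of uniform subsampling.

## 4 Main results

### 4.1 RT-NW

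**Assumption 1 (Covariates).** $\mathcal X\subset[0,1]^d$, and there is $c_0>0$ such that every Euclidean ball of radius $t\le1$ centered in $\mathcal X$ has $\mathbb P$-mass at least $c_0t^d$.

**Assumption 2 (Smoothing kernel).** For some $\kappa_0,\kappa_1,u_0>0$ and $\nu\ge d+\beta$, we have $0\le\kappa(u)\le\kappa_1(1+u)^{-\nu}$ for all $u\ge0$, and $\kappa(u)\ge\kappa_0$ for $u\le u_0$.

The proof of [1, Thm. 1] uses the same mass bound. It also takes $\kappa$ to be nonnegative and nonincreasing, in which case its kernel assumption implies ours. Gaussian, Matérn and Wendland kernels have $\nu>d+\beta$.

**Theorem 1 (RT-NW).** *Suppose that the noise is Gaussian, Assums. 1 and 2 hold, and $|f^\star(x)-f^\star(x')|\le L\|x-x'\|^\beta$ on $\mathcal X$ for some $\beta\in(0,1]$. For all $m\ge1$ and $n\ge n_0$, Alg. 1 keeps at most $m$ points, runs in $O(n)$ time, and with probability at least $1-\delta$ satisfies*
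$$\|\hat f-f^\star\|_2^2\le C\Lambda\left(n^{-\frac{2\beta}{2\beta+d}}+m^{-\frac{2\beta}{d}}\right),$$
*where $\Lambda=1$ if $\nu>d+\beta$ and $\Lambda=\log^2n$ if $\nu=d+\beta$.*

The proof is in App. B. The first term is the minimax rate for the full sample [20]. At $m=\sqrt n$, both exponents exceed the exponent $\beta/(\beta+d)$ of [1], for every $\beta$ and $d$. For example, when $\beta=d=1$ we obtain MSE $n^{-2/3}$ from $n^{1/3}$ points, compared with $n^{-1/2}\log^2n$ from $n^{1/2}$ points.

### 4.2 RT-KRR

Let $\mathcal N(\epsilon)$ be the least size of an $\epsilon$-net of the unit ball of $\mathcal H$ in the supremum norm on $\mathcal X$. We use the kernel classes of [1], absorbing the radius of the domain into the constant.

**Assumption 3 (Kernel growth).** We have $\mathbf k(x,x)\le1$ for all $x$, and $\|f^\star\|_{\mathbf k}\le R$. One of the following holds for all $\epsilon\in(0,1)$:

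- LogGrowth$(\alpha)$, with $\alpha>0$: $\ \log\mathcal N(\epsilon)\le\mathfrak C\log^\alpha(\mathrm e/\epsilon)$. In this case put $D_t=\log^\alpha(\mathrm et)$.
- PolyGrowth$(\alpha)$, with $0<\alpha<2$: $\ \log\mathcal N(\epsilon)\le\mathfrak C\epsilon^{-\alpha}$. In this case put $D_t=t^{\alpha/(2+\alpha)}$.

Here $D_t$ plays the role of the effective dimension at sample size $t$, and
$$\rho_t=D_t/t$$
is the usual rate of KRR on $t$ i.i.d. points. Our first KRR result makes no assumption on $\mathbb P$ and asks only that the noise take both signs.

**Definition 1 (Two-sided noise).** The noise is *$(a,b,q,\Delta)$-two-sided*, for positive $a<b$, $q$ and $\Delta$, if for all $x$ and all $|u|\le\Delta$,
$$\Pr(v+u\in[a,b]\mid x)\ge q\qquad\text{and}\qquad\Pr(v+u\in[-b,-a]\mid x)\ge q .$$

Every nonzero centered noise that is independent of $x$ is two-sided for some constants. Labels in $\{-1,1\}$ with $|f^\star|\le\frac12$ give $(\frac14,2,\frac14,\frac14)$-two-sided noise. Since the standard normal density exceeds $1/20$ on $[-2,2]$,
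$$\text{Gaussian noise is }\left(\tfrac{\sigma\epsilon}{2},\ \sigma\epsilon,\ \tfrac{\epsilon}{40},\ \sigma\right)\text{-two-sided for every }\epsilon\in(0,1]. \tag{3}$$

**Theorem 2 (RT-KRR for two-sided noise).** *Suppose that Assum. 3 holds and the noise is two-sided. Let $n\ge n_0$ and $m_0\le m\le n$. Then Alg. 2, with the pilot of App. C.2 and the parameters of App. C.3, keeps at most $m$ points. With probability at least $1-\delta$,*
$$\|\hat f-f^\star\|_2^2\le C\,(\rho_n+\rho_m^2),$$
*and the training time, including the pilot, is $O(nD_n+nm+m^3)$. The constants depend only on $\alpha,\mathfrak C,R,\sigma,a,b,q,\Delta$ and $\delta$.*

The proof is in App. C. Uniform subsampling has rate $\rho_m$, and RT-KRR squares it until the full-data rate is reached. For PolyGrowth kernels we have $\rho_{\sqrt n}^2=\rho_n$, so $\sqrt n$ points give the rate $n^{-2/(2+\alpha)}$ for every $\alpha<2$. This answers the question left open in [1].

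Under Gaussian noise, the window $[a,b]$ can be moved close to zero, which permits much smaller coresets.

**Theorem 3 (RT-KRR for Gaussian noise).** *Suppose that the noise is Gaussian and $n\ge n_0$, and run Alg. 2 as specified in App. D.*

*(a) Suppose that Assum. 3 holds. Suppose also that either $\mathbf k$ is PolyGrowth$(\alpha)$ with $\alpha\ge1$, or there is a constant $K$ such that*
$$\|f\|_\infty^2\le K\|f\|_2\|f\|_{\mathbf k}\qquad\text{for all }f\in\mathcal H. \tag{4}$$
*Then $|\mathcal S|\le CD_n$. With probability at least $1-\delta$, the training time is $O(nD_n)$ and $\|\hat f-f^\star\|_2^2\le C\rho_n$.*

*(b) Suppose that $\mathbf k(x,x)\le1$, $f^\star\in\mathcal H$, $\dim\mathcal H=\ell<\infty$, and $\|\cdot\|_2$ is a norm on $\mathcal H$. Then $|\mathcal S|\le\lceil3\ell\log(1+n)\rceil$, and the training time is $O(n\log n)$ for fixed $\ell$. With probability at least $1-\delta$, we have $\|\hat f-f^\star\|_2^2\le11\sigma^2\ell/(\delta n)$.*

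The proof is in App. D. To see the scope of part (a), let $\mathbb P$ have a density bounded below on $\mathcal X=[0,1]^d$. Agmon's inequality states that $\|f\|_\infty^2\le C\|f\|_{L^2}\|f\|_{H^d}$ [21, Ch. 5]. Hence (4) holds whenever $\mathcal H$ embeds in the Sobolev space $H^d$, as it does for Gaussian and inverse multiquadric kernels.

A Matérn kernel has $\mathcal H=H^s$ for some $s>d/2$. Its unit ball has metric entropy of order $\epsilon^{-d/s}$ in both $L^\infty$ and $L^2$ [22]. Thus $\alpha=d/s\ge1$ when $s\le d$, and (4) holds when $s\ge d$. Part (a) therefore covers every Matérn kernel.

### 4.3 Lower bounds

The first lower bound applies to any estimator built from a coreset. It is a regression counterpart of the density estimation bound in [11, Thm. 1].

**Theorem 4 (Lower bound for all coreset estimators).** *Suppose that the noise is Gaussian. Let $\mathcal F$ be a uniformly bounded class that contains, for every sufficiently small $\epsilon$, at least $\exp(c_1\epsilon^{-\alpha})$ functions at pairwise $L^2(\mathbb P)$ distance greater than $2\epsilon$. Let $\hat f$ be a fixed measurable function of a list of at most $m$ observations and a message taking at most $n^{c_2m}$ values. The list and the message may be chosen in any way, even with knowledge of $f^\star$. Then for all $n\ge2$ and $m\ge1$, there is $f^\star\in\mathcal F$ such that*
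$$\Pr\left(\|\hat f-f^\star\|_2^2\ge c\,(m\log n)^{-2/\alpha}\right)\ge\tfrac12 .$$

The proof is in App. E. The message can encode tuning parameters, weights and new labels to polynomial precision. For uniform $\mathbb P$ on the cube, the packing condition holds with $\alpha=d/\beta$ for Hölder balls and $\alpha=d/s$ for Matérn balls [22]. So Thm. 1 is optimal up to logarithms at every budget, and the rate $n^{-2/(2+\alpha)}$ requires $m\ge c\,n^{\alpha/(2+\alpha)}/\log n$.

The second lower bound shows that the gap between the sizes in Thms. 2 and 3 is real.

**Theorem 5 (Lower bound for KRR with binary labels).** *For each $\alpha\in(0,2)$ there are $\mathfrak C,c>0$ with the following property. For every $m\ge1$ there are a kernel on $[0,1]$ and a constant function $f^\star$ with $|f^\star|\le\frac12$ that satisfy Assum. 3 with PolyGrowth$(\alpha)$, constant $\mathfrak C$ and $R=1$, such that for uniform $\mathbb P$,*
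$$\|\hat f_{\mathcal S}-f^\star\|_2^2\ge c\,m^{-4/(2+\alpha)}=c\rho_m^2$$
*for every $\mu>0$ and every collection $\mathcal S$ of at most $m$ points with labels in $\{-1,1\}$.*

The proof is in App. F. The constants in Thm. 2 are uniform over these instances, so its dependence on $m$ is optimal over the PolyGrowth class.

## 5 Conclusions

Selecting by residuals lets ordinary NW and KRR reach full-data rates on small unweighted subsets. The gain comes from a new selection rule, and we make no sharper claim about KT itself.

Several limitations remain. Our parameters use the constants in the assumptions, and our bounds depend polynomially on $1/\delta$. The selection pass of Thm. 2 is slower than near-linear-time KT, although the total training time has the same order. The pilot is already an accurate predictor, so the contribution lies in encoding it by unaltered data points. We have not run experiments. It is open whether (4) can be dropped from Thm. 3(a), and whether the logarithm in Thm. 4 can be removed for the estimators (1) and (2).

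## A Background on online ridge regression

Write $\mathbf k_x=\mathbf k(x,\cdot)$ and $\|f\|_A^2=\langle f,Af\rangle_{\mathbf k}$. Since $\mathbf k(x,x)\le1$, we have $\|f\|_\infty\le\|f\|_{\mathbf k}$. For finitely many labeled points with weights $w_j\ge0$, put
$$\mathcal L(f)=\sum_jw_j(y_j-f(x_j))^2+\mu\|f\|_{\mathbf k}^2,\qquad A=\mu\,\mathrm{Id}+\sum_jw_j\,\mathbf k_{x_j}\otimes\mathbf k_{x_j}.$$
Let $\hat f$ minimize $\mathcal L$, so that $\mathcal L(f)=\mathcal L(\hat f)+\|f-\hat f\|_A^2$. For a fixed comparator $g\in\mathcal H$, define the potential and the leverage by
$$\Phi=\mathcal L(g)-\mathcal L(\hat f)\ge\mu\|\hat f-g\|_{\mathbf k}^2,\qquad\zeta(x)=\|\mathbf k_x\|_{A^{-1}}^2\le1/\mu .$$
With no points, $\Phi=\mu\|g\|_{\mathbf k}^2$. The following identity is classical [23, 24].

**Lemma 1 (One-step identity).** *Add a point $(x,y)$ with weight $w$. Let $e=\hat f(x)-g(x)$, $r=y-g(x)$ and $\zeta=\zeta(x)$ be computed before the addition. Then $\det(A/\mu)$ is multiplied by $1+w\zeta$, and $\Phi$ changes by*
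$$wr^2-\frac{w(r-e)^2}{1+w\zeta}.$$

*Proof.* The first claim is the matrix determinant lemma. For the second, $\mathcal L(g)$ increases by $wr^2$, while the minimum of $\mathcal L$ increases by
$$\min_{f\in\mathcal H}\left\{\|f\|_A^2+w(r-e-f(x))^2\right\}=\frac{w(r-e)^2}{1+w\zeta}.$$
This minimum is attained at $f=\frac{w(r-e)}{1+w\zeta}A^{-1}\mathbf k_x$. ∎

We control determinants through a weighted version of the maximal information gain [25]:
$$\Gamma(W)=\sup\Big\{\log\det\Big(\mathrm{Id}+\sum_jw_j\,\mathbf k_{z_j}\otimes\mathbf k_{z_j}\Big):\ z_j\in\mathcal X,\ w_j\ge0,\ \sum_jw_j\le W\Big\},$$
where the sums are finite. The function $\Gamma$ is nondecreasing. Since $\log(1+tz)\le t\log(1+z)$ for $t\ge1$ and $z\ge0$, it also satisfies
$$\Gamma(W')\le(1+W'/W)\,\Gamma(W). \tag{5}$$

**Lemma 2 (From covering numbers to information gain).** *Under Assum. 3 there is $c_\Gamma=c_\Gamma(\alpha,\mathfrak C)\ge1$ such that $\Gamma(t/D_t)\le c_\Gamma D_t$ for all $t\ge1$.*

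*Proof.* Let $T=\sum_jw_j\mathbf k_{z_j}\otimes\mathbf k_{z_j}$ have total weight at most $W$ and positive eigenvalues $\theta_i$. The image of the unit ball under $T^{1/2}$ is an ellipsoid with semi-axes $\sqrt{\theta_i}$. Since $\|T^{1/2}f\|_{\mathbf k}^2\le W\|f\|_\infty^2$, this ellipsoid is covered by $\mathcal N(\sqrt{u/W})$ balls of radius $\sqrt u$, for any $u>0$. Projecting onto the axes with $\theta_i>u$ and comparing volumes gives
$$\sum_i\log_+(\theta_i/u)\le2\log\mathcal N(\sqrt{u/W}).$$
Next, $\log(1+\theta)=\int_0^\infty\log_+(\theta/u)(1+u)^{-2}\,du$, because both sides vanish at zero and have derivative $1/(1+\theta)$. Therefore
$$\Gamma(W)\le2\int_0^\infty\frac{\log\mathcal N(\sqrt{u/W})}{(1+u)^2}\,du,$$
where $\mathcal N(\epsilon)=1$ for $\epsilon\ge1$.

For PolyGrowth, the right side is at most $CW^{\alpha/2}$ because $\alpha<2$, and $(t/D_t)^{\alpha/2}=D_t$. For LogGrowth and $W\ge1$, the numerator is at most $\mathfrak C(\log(\mathrm eW)+|\log u|)^\alpha$. Thus $\Gamma(t/D_t)\le\Gamma(t)\le CD_t$. ∎

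## B Proof of Thm. 1: RT-NW

There are $J^d\le\min(m,n)$ cells, and the algorithm needs two passes over the data. This gives the size and time bounds.

**Step I: Every point is near a heavy cell.** For each cell that meets $\mathcal X$, form the block of at most $3^d$ cells consisting of it and its neighbors. By Assum. 1, each block has mass at least $c_0J^{-d}$. Let $\mathcal E$ be the event that every block contains at least $c_0n/(2J^d)$ observations. The multiplicative Chernoff bound gives
$$\Pr(\mathcal E^c)\le J^d\exp\Big(-\frac{c_0n}{8J^d}\Big)\le n\exp\Big(-\frac{c_0}{8}n^{\frac{2\beta}{2\beta+d}}\Big)\le\frac\delta2$$
for $n\ge n_0$. On $\mathcal E$, every block contains a heavy cell. Each $z\in\mathcal X$ is then within distance $2\sqrt d/J=u_0h$ of a selected point, so the denominator of (1) is at least $\kappa_0$.

The event $\mathcal E$ and the set of heavy cells depend only on the covariates. From now on we condition on covariates for which $\mathcal E$ holds.

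**Step II: Selected labels have little noise.** Fix a heavy cell $Q$ with $N_Q$ observations. Let $\bar y$ and $\bar v$ be their mean label and mean noise, and let $(x_Q,y_Q)$ be the selected observation, with noise $v_Q$. Put $\omega=L(\sqrt d/J)^\beta$. Every observation $i$ in the cell satisfies $|(y_i-\bar y)-(v_i-\bar v)|\le\omega$. By the selection rule,
$$|v_Q|\le|\bar v|+\omega+\min_i|y_i-\bar y|\le2|\bar v|+2\omega+\min_i|v_i| .$$
The Gaussian tail bound gives $\Pr(\min_iv_i^2>u)\le\exp(-N_Qu/(2\sigma^2))$, so $\mathbb E\min_iv_i^2\le2\sigma^2/N_Q$. Since $\mathbb E\bar v^2=\sigma^2/N_Q$,
$$\mathbb Ev_Q^2\le12\omega^2+18\sigma^2/N_Q\le C\left(J^{-2\beta}+J^d/n\right). \tag{6}$$

**Step III: Summing over cells.** Fix $z\in\mathcal X$. Let $j_Q$ be the $\ell_\infty$ distance between the grid indices of $Q$ and of the cell containing $z$. Then
$$(j_Q-1)/J\le\|z-x_Q\|\le\sqrt d\,(1+j_Q)/J .$$
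By Step I and Assum. 2, the normalized weight of $x_Q$ in (1) satisfies $0\le w_Q\le C(1+j_Q)^{-\nu}$, whichever points are selected. We decompose
$$\hat f(z)-f^\star(z)=\sum_Qw_Q\big(f^\star(x_Q)-f^\star(z)\big)+\sum_Qw_Qv_Q .$$
At most $C(1+j)^{d-1}$ cells have $j_Q=j$. The first sum is therefore bounded in absolute value by
$$CJ^{-\beta}\sum_{j=0}^{J-1}(1+j)^{d-1+\beta-\nu}\le C\sqrt\Lambda\,J^{-\beta}.$$
By Jensen's inequality, the square of the second sum is at most $\sum_Qw_Qv_Q^2\le C\sum_Q(1+j_Q)^{-\nu}v_Q^2$. The last coefficients do not depend on the noise, and their sum is bounded because $\nu>d$.

Applying (6) and integrating over $z$ gives
$$\mathbb E\|\hat f-f^\star\|_2^2\le C\left(\Lambda J^{-2\beta}+J^d/n\right).$$
The choice of $J$ and Markov's inequality at level $\delta/2$ complete the proof. ∎

## C Proof of Thm. 2: RT-KRR for two-sided noise

We first analyze Alg. 2 for an arbitrary pilot, then construct a fast pilot, and finally combine the two.

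### C.1 Generic RT-KRR guarantee

**Proposition 1.** *Suppose that $\mathbf k(x,x)\le1$, the noise is $(a,b,q,\Delta)$-two-sided, and $\Gamma(m/\mu)\le\gamma\le m/2$. Fix $g\in\mathcal H$ independently of the $N$ observations available to Alg. 2, and put $e=\hat f-g$. Then we always have*
$$|\mathcal S|<m\qquad\text{and}\qquad\|e\|_{\mathbf k}^2\le U/\mu . \tag{7}$$
*Moreover, with $\pi=\mathbb P\{x:|e(x)|>\tau\}$,*
$$\mathbb E\|e\|_2^2\le\tau^2+\frac{(1+1/\mu)U}{qN}+\frac U\mu\cdot\frac{\|g-f^\star\|_2^2}{\Delta^2}, \tag{8}$$
$$\mathbb E\pi\le\frac m{qN}+\frac{\|g-f^\star\|_2^2}{\Delta^2}. \tag{9}$$

For the analysis, continue the pass through all $N$ observations. The output is then the state just before step $I$.

**Proof of claim (7).** Consider the first $t\le m$ accepted points, and let $e_j,r_j,\zeta_j$ be their values in Lem. 1. All weights equal one and $r_je_j<0$, so the $j$th acceptance changes $\Phi$ by
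$$r_j^2-\frac{(r_j-e_j)^2}{1+\zeta_j}=\frac{r_j^2\zeta_j-2|r_je_j|-e_j^2}{1+\zeta_j}.$$
Lem. 1 also gives
$$\sum_{j\le t}\frac{\zeta_j}{1+\zeta_j}\le\sum_{j\le t}\log(1+\zeta_j)\le\Gamma(m/\mu)\le\gamma . \tag{10}$$
Summing the changes in $\Phi$ and using $|r_j|\le b$, we obtain
$$\Phi_t+\sum_{j\le t}\frac{e_j^2+2|r_je_j|}{1+\zeta_j}\le\mu\|g\|_{\mathbf k}^2+b^2\gamma=U. \tag{11}$$
Suppose that $m$ points were accepted. Then (10) gives $\sum_{j\le m}(1+\zeta_j)^{-1}\ge m-\gamma\ge m/2$. Since $|r_je_j|>a\tau$, the left side of (11) would exceed $a\tau m=U$, which is a contradiction.

So fewer than $m$ points are accepted, and (11) holds throughout the pass. The norm bound follows from $\mu\|\hat f_{\mathcal S}-g\|_{\mathbf k}^2\le\Phi\le U$.

**Proof of claims (8) and (9).** Index the observations of the pass by $i=1,\dots,N$. Let $e^{(i)}$ be the function $\hat f_{\mathcal S}-g$ just before step $i$, and let $\xi_i$ indicate acceptance at that step. By (7), (11) and $\zeta_j\le1/\mu$,
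$$\sum_i\xi_i\le m,\qquad\sum_i\xi_i\,e^{(i)}(x_i)^2\le(1+1/\mu)U. \tag{12}$$
Define
$$\mathcal G=\{x:|g(x)-f^\star(x)|\le\Delta\},\qquad\mathcal B_i=\{x\in\mathcal G:|e^{(i)}(x)|>\tau\}.$$
The residual at step $i$ is $v_i+f^\star(x_i)-g(x_i)$. Given the past and $x_i$, Def. 1 shows that acceptance has probability at least $q$ whenever $x_i\in\mathcal B_i$. Since $x_i$ is independent of the past, taking expectations in (12) yields
$$q\sum_i\mathbb E\,\mathbb P(\mathcal B_i)\le m,\qquad q\sum_i\mathbb E\int_{\mathcal B_i}(e^{(i)})^2\,d\mathbb P\le(1+1/\mu)U .$$
On $\mathcal G\setminus\mathcal B_i$ we have $|e^{(i)}|\le\tau$. On $\mathcal G^c$ we have $(e^{(i)})^2\le U/\mu$, and Markov's inequality gives $\mathbb P(\mathcal G^c)\le\|g-f^\star\|_2^2/\Delta^2$. Averaging over the independent uniform index $I$ proves both claims. ∎

### C.2 A fast pilot

Estimators with comparable accuracy and cost are known [5, 6]. We give a direct construction because we also need a bound on $\|g\|_{\mathbf k}$. It combines online leverage sampling [26, 27] with a mini-batch online Newton step [28].

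> **Algorithm 3 (Pilot).** Let $B=\lceil D_n\rceil$ and $M=\lfloor n/(4B)\rfloor$. Draw $T$ and $T'$ independently and uniformly from $\{1,\dots,M\}$.
> 1. Start from $A=\mathrm{Id}$. For $i<T$, compute $\zeta=\|\mathbf k_{x_i}\|_{A^{-1}}^2\le1$. With probability $\zeta$, declare $x_i$ a landmark and add $\zeta^{-1}\mathbf k_{x_i}\otimes\mathbf k_{x_i}$ to $A$.
> 2. Let $V$ be the span of $\mathbf k_x$ over the $p$ landmarks, and let $\phi_x$ be the orthogonal projection of $\mathbf k_x$ onto $V$. Set $g_1=0$ and $H_0=2\,\mathrm{Id}_V$.
> 3. For $t=1,\dots,M$, take a fresh batch of $B$ observations, with first covariate $z_t$, and set
> $$H_t=H_{t-1}+\phi_{z_t}\otimes\phi_{z_t},\qquad\nabla_t=\frac1B\sum_{(x,y)\in\text{batch}}(g_t(x)-y)\phi_x,\qquad g_{t+1}=g_t-H_t^{-1}\nabla_t .$$
> 4. Return $g=g_{T'}$.

The algorithm uses at most $M+MB\le n/2$ observations.

**Proposition 2.** *Under Assum. 3 and for $n\ge n_0$, with probability at least $1-\delta/2$, Alg. 3 runs in $O(nD_n)$ time and*
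$$p\le CD_n,\qquad\|g\|_{\mathbf k}\le C,\qquad\|g-f^\star\|_2^2\le C\rho_n . \tag{13}$$

*Proof.* Lem. 2 gives $\Gamma(M)\le c_\Gamma D_n\le c_\Gamma B$. Also, $1/M\le C\rho_n$ for $n\ge n_0$.

**Step I: There are few landmarks.** By Lem. 1, each landmark doubles $\det A$. Each step adds expected weight at most one, so the total weight $W$ has $\mathbb EW\le M$. From $p\log2\le\Gamma(W)$ and (5), we get $\mathbb Ep\le3\Gamma(M)$.

**Step II: $V$ approximates $f^\star$.** For the analysis only, continue the sampling for $M$ steps and give each landmark the label $f^\star(x_i)$. Let $\bar f_i$ be the weighted ridge fit with $\mu=1$ just before step $i$. Apply Lem. 1 with comparator $f^\star$, so that $r=0$ and $w=1/\zeta$.

Given the past and $x_i$, the potential falls in expectation by $(\bar f_i-f^\star)(x_i)^2/2$. This remains true when $\zeta=0$, since then $\mathbf k_{x_i}=0$. The initial potential is at most $R^2$, so $\sum_{i\le M}\mathbb E\|\bar f_i-f^\star\|_2^2\le2R^2$. Hence $\bar f=\bar f_T\in V$ satisfies
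$$\mathbb E\|\bar f-f^\star\|_2^2\le2R^2/M,\qquad\|\bar f\|_{\mathbf k}^2\le\mathcal L(\bar f)\le\mathcal L(f^\star)\le R^2. \tag{14}$$

**Step III: Regression in $V$.** Let $\Psi_t=\|g_t-\bar f\|_{H_{t-1}}^2$. Expanding the update and using $H_t^{-1}\preceq H_{t-1}^{-1}$ gives
$$\Psi_{t+1}\le\Psi_t+(g_t-\bar f)(z_t)^2-2\langle\nabla_t,g_t-\bar f\rangle_{\mathbf k}+\|\nabla_t\|_{H_{t-1}^{-1}}^2 .$$
Condition on everything before batch $t$. Since $g_t-\bar f\in V$, the two middle terms have total expectation
$$\|g_t-\bar f\|_2^2-2\langle g_t-f^\star,g_t-\bar f\rangle_{L^2(\mathbb P)}=\|\bar f-f^\star\|_2^2-\|g_t-f^\star\|_2^2 .$$
For the last term, write $g_t(x)-y=(g_t-f^\star)(x)-v$. The cross terms vanish in expectation, because the noises are independent and centered given the covariates. Put $u_t=\|\phi_{z_t}\|_{H_{t-1}^{-1}}^2$. Since $\|\phi_x\|_{H_{t-1}^{-1}}^2\le\frac12$ for all $x$, Jensen's inequality bounds the expectation of the last term by
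$$\tfrac12\|g_t-f^\star\|_2^2+\frac{\sigma^2}B\,\mathbb Eu_t .$$
Projection can only decrease a Gram matrix in the semidefinite order, so
$$\sum_{t\le M}u_t\le2\sum_{t\le M}\log(1+u_t)=2\log\det(H_M/2)\le2\Gamma(M).$$
Now sum over the steps, using $\Psi_1\le2R^2$ and (14). For every $0\le t\le M$,
$$\mathbb E\Psi_{t+1}+\frac12\sum_{j\le t}\mathbb E\|g_j-f^\star\|_2^2\le4R^2+2\sigma^2c_\Gamma=:C_0 .$$
Thus $\mathbb E\|g-f^\star\|_2^2\le2C_0/M$ and $\mathbb E\|g-\bar f\|_{\mathbf k}^2\le C_0/2$. Three applications of Markov's inequality give (13).

**Step IV: Running time.** With an incrementally updated Cholesky factor, each leverage costs $O(p^2+1)$. An orthonormal basis of $V$ costs $O(p^3)$. Each batch needs $O(Bp)$ kernel evaluations. Summing its kernel vectors before changing basis, and updating $H_t^{-1}$ by a rank-one formula, leaves $O(p^2)$ further work per batch. When $p\le CD_n$, the total is $O(MD_n^2+D_n^3)=O(nD_n)$, since $D_n^2=O(n)$. ∎

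### C.3 Choice of parameters

Run Alg. 2 with the pilot above, the window $[a,b]$ of Def. 1, and
$$\mu=D_m,\qquad\gamma=c_\Gamma D_m .$$
By Lem. 2, $\Gamma(m/\mu)\le\gamma$, and $\gamma\le m/2$ for $m\ge m_0$. So Prop. 1 applies and gives the size bound.

Condition on a pilot satisfying (13). Then $U\le CD_m$, which gives $\tau\le C\rho_m$ and $U/\mu\le C$. Since $\mu\ge1$ and $D_m\le D_n$, inequality (8) becomes
$$\mathbb E\|\hat f-g\|_2^2\le C\left(\rho_m^2+D_m/n+\rho_n\right)\le C\left(\rho_m^2+\rho_n\right).$$
Markov's inequality at level $\delta/2$, the triangle inequality and (13) give the MSE bound.

Each observation in the pass costs $O(p+m)$ to evaluate $g$ and $\hat f_{\mathcal S}$. Each of the fewer than $m$ acceptances costs $O(m^2)$ to update the fit. Together with Prop. 2, this gives the time bound. ∎

## D Proof of Thm. 3: RT-KRR for Gaussian noise

### D.1 Proof of part (a)

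Use the pilot of Alg. 3 and the window (3) with $\epsilon=\sqrt{\rho_n}$, which is at most one for $n\ge n_0$. Set
$$m=\lceil2c_\Gamma D_n\rceil,\qquad\gamma=m/2,\qquad\mu=m\rho_n .$$
Then $\Gamma(m/\mu)=\Gamma(n/D_n)\le\gamma$, so Prop. 1 applies. The size and time bounds follow as in App. C.3.

Condition on a pilot satisfying (13). Using $m\le Cn\rho_n$, we have
$$U=\mu\left(\|g\|_{\mathbf k}^2+\sigma^2/2\right)\le C\mu,\qquad\tau\le C\sqrt{\rho_n},\qquad\frac m{qN}\le C\sqrt{\rho_n}.$$

*Case I: PolyGrowth with $\alpha\ge1$.* Here $\rho_n\ge n^{-2/3}$, so (8) gives
$$\mathbb E\|e\|_2^2\le C\Big(\rho_n+\frac{1+\mu}{n\sqrt{\rho_n}}\Big)\le C\Big(\rho_n+\frac1{n\sqrt{\rho_n}}+\rho_n^{3/2}\Big)\le C\rho_n .$$

*Case II: (4) holds.* By (7), $\|e\|_{\mathbf k}\le C$. Therefore
$$\|e\|_2^2\le\tau^2+\pi\|e\|_\infty^2\le\tau^2+C\pi\|e\|_2 ,$$
which implies $\|e\|_2\le\tau+C\pi$. By (9), $\mathbb E\pi\le C\sqrt{\rho_n}$, and so $\mathbb E\|e\|_2\le C\sqrt{\rho_n}$.

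In both cases, Markov's inequality at level $\delta/2$ and (13) finish the proof. ∎

### D.2 Proof of part (b)

By equivalence of norms, there is $K'$ with $\|f\|_\infty^2\le\|f\|_{\mathbf k}^2\le K'\|f\|_2^2$ on $\mathcal H$. Let the pilot $g$ be the least-squares fit in $\mathcal H$ to the first $\lfloor n/2\rfloor$ observations.

In an $L^2(\mathbb P)$-orthonormal basis of $\mathcal H$, the empirical second-moment matrix dominates $\frac12\mathrm{Id}$ with probability $1-o(1)$, by the law of large numbers. Given such covariates,
$$\mathbb E\|g-f^\star\|_2^2\le\frac{2\sigma^2\ell}{\lfloor n/2\rfloor}\le\frac{5\sigma^2\ell}n .$$
With probability at least $1-\delta/2-o(1)$, we therefore have $\|g-f^\star\|_2^2\le10\sigma^2\ell/(\delta n)$, and hence $\|g\|_{\mathbf k}\le C$. Condition on such a pilot.

Use the window (3) with $\epsilon=n^{-3/4}$, and set
$$m=\lceil3\ell\log(1+n)\rceil,\qquad\gamma=m/2,\qquad\mu=mn^{-3/2}.$$
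Since $\Gamma(W)\le\ell\log(1+W)$, we have $\Gamma(m/\mu)\le\gamma$, and Prop. 1 applies. Here $\tau\le Cn^{-3/4}$, and (9) gives $\mathbb E\pi\le Cn^{-1/4}\log n$. Thus $K'\pi\le\frac12$ with probability $1-o(1)$.

On that event, $\|e\|_2^2\le\tau^2+K'\pi\|e\|_2^2$ implies $\|e\|_2^2\le2\tau^2=o(1/n)$. The triangle inequality gives the stated bound for $n\ge n_0$. The training time is $O(n\ell^2+nm+m^3)$. ∎

## E Proof of Thm. 4: Lower bound for all coreset estimators

Let $F$ be a uniform bound on $\mathcal F$. Take $f_1,\dots,f_K\in\mathcal F$ at pairwise distance greater than $2\epsilon$, with $\log K\ge c_1\epsilon^{-\alpha}$. Write $P_j$ for the law of the data under $f^\star=f_j$, and $P_0$ for the law under $f^\star=0$.

First fix the list of indices and the message deterministically. Let $E_j$ be the event that the resulting estimate is within $\epsilon$ of $f_j$. These events are disjoint and depend on at most $m$ observations. For those observations, the likelihood ratio of $P_j$ to $P_0$ has second moment at most $\exp(mF^2/\sigma^2)$ under $P_0$. Applying Cauchy-Schwarz twice,
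$$\frac1K\sum_jP_j(E_j)\le\frac{\exp(mF^2/(2\sigma^2))}K\sum_j\sqrt{P_0(E_j)}\le\frac{\exp(mF^2/(2\sigma^2))}{\sqrt K}.$$

There are at most $(n+1)^mn^{c_2m}\le n^{(c_2+2)m}$ choices of list and message. Any selector can succeed only if one of these fixed choices succeeds. A union bound gives
$$\frac1K\sum_jP_j\big(\|\hat f-f_j\|_2\le\epsilon\big)\le\exp\Big((c_2+2)m\log n+\frac{mF^2}{2\sigma^2}-\frac{c_1}2\epsilon^{-\alpha}\Big).$$
For $\epsilon=c'(m\log n)^{-1/\alpha}$ with $c'$ small enough, the right side is at most $\frac12$. Some $f_j$ therefore satisfies the claim. ∎

## F Proof of Thm. 5: Lower bound for KRR with binary labels

We build a kernel with two scales, so that no single ridge suits both. Let
$$B=\lceil(10m)^{\alpha/(2+\alpha)}\rceil\ge2,\qquad t=B^{-2/\alpha}.$$
Then $Bt\le1$ and $10m/B\le1/t$. Split $[0,\frac12)$ into $B$ equal *coarse* intervals and $[\frac12,1]$ into $B^2$ equal *fine* intervals. Define
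$$\mathbf k(x,x')=\begin{cases}Bt&\text{if }x,x'\text{ lie in the same coarse interval},\\(Bt)^2&\text{if }x,x'\text{ lie in the same fine interval},\\0&\text{otherwise.}\end{cases}$$
Functions in $\mathcal H$ are constant on each interval. A value $u$ on an interval with kernel value $k_0$ contributes $u^2/k_0$ to the squared norm. Take $f^\star\equiv t/2$, so that $|f^\star|\le\frac14$ and $\|f^\star\|_{\mathbf k}^2=(t+1)/4\le1$.

**Verifying the growth condition.** Each family consists of $B'\in\{B,B^2\}$ intervals with kernel value $k_0=(B')^{1-2/\alpha}$. Given a function in the unit ball, round its values toward zero to multiples of $\epsilon$. The result is $\epsilon$-close and remains in the unit ball.

On one family, the rounded values $\epsilon z_j$ satisfy $\sum_j|z_j|\le\sum_jz_j^2\le K:=\lfloor k_0/\epsilon^2\rfloor$. There are at most $\binom{2B'+K}K$ such integer vectors, and only one if $K=0$. For $K\ge1$, apply $\log(1+z)\le z^\theta/\theta$ with $\theta=\alpha/2$ and with $\theta=1-\alpha/2$ to obtain
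$$\log\binom{2B'+K}K\le2B'\log\Big(1+\frac K{2B'}\Big)+K\log\Big(1+\frac{2B'}K\Big)\le C(B')^{1-\alpha/2}K^{\alpha/2}\le C\epsilon^{-\alpha}.$$
Adding the bounds for the two families gives PolyGrowth$(\alpha)$ with a constant depending only on $\alpha$.

**Bounding the error.** Problem (2) decouples over the intervals. On an interval with kernel value $k_0$ that contains $N'$ selected points with label sum $j\in\mathbb Z$, the fitted value is
$$\frac j{N'+\mu/k_0}.$$

*Case I: $\mu\ge8mt$.* At least half of the fine intervals have $N'\le2m/B^2$. On each of them the fitted value is at most $N'(Bt)^2/\mu\le t/4$.

*Case II: $\mu<8mt$.* At least half of the coarse intervals have $N'\le2m/B$. On each of them the denominator is at most $10m/B\le1/t$. The fitted value is therefore either nonpositive or at least $t$.

In both cases, $|\hat f_{\mathcal S}-f^\star|\ge t/4$ on a set of measure at least $\frac14$. Hence
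$$\|\hat f_{\mathcal S}-f^\star\|_2^2\ge\frac{t^2}{64}\ge c\,m^{-4/(2+\alpha)}.\qquad∎$$
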